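# Beyond Top-H Decoding: Entropy-Constrained Mass Maximization Has an Efficient Approximation Scheme, but No Fully Polynomial One under the Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated sampling restricts a language model to a pool of candidate tokens at each step of generation. Baghaei Potraghloo et al. (2025) formalized the choice of this pool as **entropy-constrained mass maximization** (ECMM): retain as much probability as possible while keeping the entropy below a fraction $\alpha$ of its original value. Their main theorem states that ECMM is NP-hard, and they left open whether any algorithm has a provable approximation ratio. This paper locates ECMM in the hierarchy of approximation schemes. We first prove NP-hardness for every fixed rational $\alpha\in(0,1)$. We then strengthen it: under the Satisfiability Hypothesis, ECMM has **no fully polynomial-time approximation scheme**. On the positive side, we find a pool that meets the entropy constraint and retains a $1-\varepsilon$ fraction of the optimal mass in $O(n\log n)+2^{O(1/\sqrt\varepsilon)}$ operations on $n$ tokens. Finally, we show that the greedy top-H rule has worst-case ratio exactly $1/2$ at its default setting $\alpha=0.4$.

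## 1 Introduction

Large language models usually sample from a truncated next-token distribution. A small pool makes the text repetitive, while a large pool admits tokens that make it incoherent (Holtzman et al., 2020). Baghaei Potraghloo et al. (2025) expressed this trade-off as an optimization problem. Among pools whose renormalized distribution has entropy at most $\alpha H(p)$, they seek the one closest to the model's distribution $p$ in Jensen–Shannon divergence. They showed that this problem, called ECMD, has the same solutions as ECMM, gave an NP-hardness reduction for $\alpha=0.4$, and proposed the greedy top-H rule.

Hardness of exact optimization does not say how close an efficient decoder can come to the optimum. The guarantee known for top-H assumes a Zipf law. For general distributions, its authors suggest that even a constant ratio is unlikely.

**Our Contributions.** We improve the hardness theorem and complement it with algorithms.

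1. ECMM is NP-hard for **every** fixed rational $\alpha\in(0,1)$ (Theorem 1).
2. For each such $\alpha$, ECMM has **no fully polynomial-time approximation scheme** (FPTAS) under the Satisfiability Hypothesis (Theorem 2). An FPTAS would decide 3-SAT with $m$ clauses in time $2^{O(m^{6/7}\log m)}$. This is our main result.
3. When top-H keeps $k$ tokens, it retains more than $k/(k+1)$ of the optimal mass. At $\alpha=0.4$ this is tight for every $k$ (Theorem 3).
4. ECMM has an **efficient polynomial-time approximation scheme** (EPTAS) whose dependence on the vocabulary size is the same $O(n\log n)$ as that of top-H (Theorem 4).

## 2 Related Work

### 2.1 Truncation Sampling as Optimization

Top-$k$ (Fan et al., 2018), top-$p$ (Holtzman et al., 2020) and top-H all keep a prefix of the sorted vocabulary. The top-H paper is the closest work to ours. Its reduction starts from cardinality-constrained subset sum, places the weights in a narrow range, and adds light tokens to adjust $H(p)$. Our proof of Theorem 1 borrows this outline. We give a separate argument, in part because the vector constructed in its Appendix A.2 sums to one only when all the input weights add up to the target.

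Top-W (Gholami Davoodi et al., 2026) replaces the entropy constraint by a penalty and solves a surrogate objective by a prefix scan. That result gives no approximation ratio under the hard constraint.

### 2.2 Complexity of Entropy-Constrained Problems

Several entropy optimization problems over couplings and aggregations are NP-hard (Kovačević et al., 2012; Cicalese et al., 2017). Ebrahimi et al. (2024) and Bruno and Vaccaro (2026a,b) study aggregation under an entropy budget. These works merge symbols, whereas ECMM deletes symbols and renormalizes. Renormalization is the source of our lower bound.

Our reduction uses two classical devices. Changing the constant term of a polynomial preserves the low power sums of its roots, as in the Prouhet–Tarry–Escott problem (Borwein and Ingalls, 1994). Restricting the digits of integers can force a linear equation to have only trivial solutions (Ruzsa, 1993). Equal power sums were earlier used in hardness proofs by Gandikota et al. (2016), for Reed–Solomon decoding.

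## 3 Motivational Case Study

*How much can be lost by keeping a prefix?*

Take $\alpha=0.4$ and $p=(0.24,0.24,0.19,0.11,0.11,0.11)$. The entropy budget is about $0.6916$ nats. The first two tokens have entropy $\log2\approx0.6931$, so top-H keeps one token, of mass $0.24$, and decoding becomes deterministic. The first and third tokens have entropy about $0.6864$. They form a feasible pool of mass $0.43$.

A good pool may therefore have to skip tokens. Section 5 shows that a few patterns of skips suffice for any fixed accuracy. Section 4 shows that the cost of accuracy nevertheless grows faster than any polynomial, under the Satisfiability Hypothesis.

## 4 Theoretical Limits of Entropy-Based Truncation Sampling

### 4.1 Formulation of the Problem

Logarithms are natural. Let $p_1\ge\dots\ge p_n>0$ be a probability vector with $n\ge2$, and put $h=\alpha H(p)$. For nonempty $S\subseteq[n]$, define
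$$\Gamma_S=\sum_{i\in S}p_i,\qquad H(S)=\sum_{i\in S}\frac{p_i}{\Gamma_S}\log\frac{\Gamma_S}{p_i}.$$
Call $S$ *feasible* if $H(S)\le h$. ECMM asks for a feasible set of largest mass $\Gamma^*$. We write $\Gamma_j$ for $\Gamma_{[j]}$.

ECMD minimizes the Jensen–Shannon divergence between $p$ and the renormalized pool over the same feasible sets. By Theorem 1 of Baghaei Potraghloo et al. (2025) and its proof, this divergence is
$$\mathrm{JSD}(\Gamma_S)=\log2+\tfrac12\big(\Gamma_S\log\Gamma_S-(1+\Gamma_S)\log(1+\Gamma_S)\big).\tag{1}$$

Our lower bounds concern rational inputs of bit length $L$. Our upper bounds count arithmetic operations, logarithms and comparisons at unit cost, as the analysis of top-H does. Section 6 treats finite precision.

### 4.2 Equivalence to a Knapsack Constraint with a Penalty

Let $p$ be proportional to weights $x_i$, and write $x(S)=\sum_{i\in S}x_i$. Put $W=e^{h+1}$ and
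$$w(x)=x(2-\log x),\qquad D(z)=z\log(z/W)-z+W.$$
Expanding the entropy gives
$$F(S):=x(S)\big(H(S)-h\big)=\sum_{i\in S}w(x_i)-W+D(x(S)).\tag{2}$$
Without the last term, $F(S)\le0$ would be a knapsack constraint, and knapsack has an FPTAS (Ibarra and Kim, 1975). The function $D$ is nonnegative and has a double zero at $W$. A set that fills the knapsack is therefore feasible only if its total weight also equals $W$. Our reduction uses a coarse approximation guarantee to force the knapsack to be full. The penalty then tests an equation at a much finer scale.

### 4.3 Hardness of Approximating the ECMM Problem

**Theorem 1.** *For every fixed rational $\alpha\in(0,1)$, ECMM is NP-hard.*

*Proof.* See Appendix A.1. ∎

**Assumption 1 (Satisfiability Hypothesis; Stearns and Hunt, 1990).** For no $\delta>0$ can 3-SAT with $m$ clauses be decided in deterministic time $2^{O(m^{1-\delta})}$.

This assumption is weaker than the Exponential Time Hypothesis and is not contradicted by the recently announced refutations of the latter (MIT Hardness Group et al., 2026).

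**Theorem 2.** *Fix a rational $\alpha\in(0,1)$ and a constant $1\le\beta<5/4$. Under Assumption 1, no deterministic algorithm takes $p$ and $\varepsilon\in(0,1)$ and returns a feasible set of mass at least $(1-\varepsilon)\Gamma^*$ in time*
$$L^{O(1)}\exp\!\big(O(\log^{\beta}(1/\varepsilon))\big).$$
*In particular, ECMM has no FPTAS. This remains true if the returned set may have entropy up to $h+\varepsilon^{\log(1/\varepsilon)}$.*

*Proof.* Appendix A.2 gives a reduction from Subset Sum. ∎

## 5 Two-Ended Decoding Method

Top-H adds tokens in sorted order and stops before the first violation of the constraint. Let $[k]$ be its output. Then $1\le k<n$, and $[k+1]$ is infeasible.

**Theorem 3.** *For every $p$ and $\alpha\in(0,1)$, we have $\Gamma^*<\Gamma_{k+1}$. Consequently,*
$$\Gamma_k>\frac{k}{k+1}\Gamma^*\qquad\text{and}\qquad 1-\Gamma_k\le2(1-\Gamma^*).$$
*The factor $k/(k+1)$ is best possible whenever $(k+2)^\alpha<k+1$. For $\alpha=0.4$, this condition holds for all $k\ge1$.*

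*Proof.* See Appendix A.3. ∎

To do better, fix a width $\Delta>0$ and divide the vocabulary into bins
$$V_\ell=\{i:\ell\Delta<p_i\le(\ell+1)\Delta\},\qquad \ell=0,1,2,\dots$$
A set is **two-ended** if it consists of the first $u_\ell$ and the last $u'_\ell$ tokens of each bin $V_\ell$, where $u_\ell+u'_\ell\le|V_\ell|$ and $u'_0=0$. In the algorithm below, the empty set counts as feasible.

**Algorithm 1: Two-ended token selection**

**Input:** distribution $p$, coefficient $\alpha$, accuracy $\varepsilon\in(0,1)$.

1. Sort the tokens and run top-H. Record $[k]$ and set $\Delta=\varepsilon\Gamma_k$.
2. Enumerate all counts $(u_\ell,u'_\ell)_{\ell\ge1}$ that fit in their bins and satisfy $\sum_\ell\ell(u_\ell+u'_\ell)\le2/\varepsilon$.
3. For each choice, use binary search to find the largest $u_0$ that makes the two-ended set feasible. Record this set if it exists.
4. Return the recorded set of largest mass.

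**Approximation Guarantee.** Moving the selected tokens to the ends of their bins changes the mass in every bin. These changes can be arranged to lose at most $\Delta$ in total and to preserve feasibility.

**Theorem 4.** *Algorithm 1 returns a feasible set of mass at least $\Gamma^*-\varepsilon\Gamma_k\ge(1-\varepsilon)\Gamma^*$, using $O(n\log n)+2^{O(1/\sqrt\varepsilon)}$ operations.*

*Proof.* See Appendix A.4. ∎

## 6 Discussions

**The divergence objective.** Both conclusions extend to ECMD.

**Corollary 1.** *For $\varepsilon\in(0,1)$, a feasible set whose divergence is at most $1+\varepsilon$ times the minimum can be found in $n^{O(1/\sqrt\varepsilon)}$ operations. Under Assumption 1, ECMD has no FPTAS for any fixed rational $\alpha\in(0,1)$.*

**Impact of relaxing the constraint.** The tolerance in Theorem 2 cannot be replaced by a fixed power $\varepsilon^d$. To see this, run the following adaptation of the Ibarra–Kim dynamic program with accuracy $\varepsilon^d$.

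**Proposition 1.** *For $\varepsilon\in(0,1)$, a set with $\Gamma_S\ge(1-\varepsilon)\Gamma^*$ and $H(S)\le h+\varepsilon$ can be found in $O(n^2/\varepsilon)$ operations.*

Appendix A.5 proves both statements.

**Finite precision.** On a Turing machine, we use a test that accepts when $H(S)\le h$ and rejects when $H(S)>h+2^{-b}$. It takes time polynomial in $L$ and $b$. Algorithm 1 then keeps the guarantee $(1-\varepsilon)\Gamma^*$ and returns a set of entropy at most $h+2^{-b}$ (Appendix A.4). Taking $b=\Theta(\log^2(1/\varepsilon))$ gives an EPTAS with exactly the tolerance allowed in Theorem 2.

## 7 Conclusions

For every fixed rational entropy coefficient, ECMM is NP-hard and has an EPTAS, but it has no FPTAS under the Satisfiability Hypothesis. Top-H always retains more than half of the optimal mass. Any fixed fraction below one can be reached at the same asymptotic cost.

## References

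- T. M. Apostol. *Introduction to Analytic Number Theory*. Springer, 1976.
- E. Baghaei Potraghloo, S. Azizi, S. Kundu, and M. Pedram. Top-H decoding: Adapting the creativity and coherence with bounded entropy in text generation. *NeurIPS*, 2025. arXiv:2509.02510.
- P. Borwein and C. Ingalls. The Prouhet–Tarry–Escott problem revisited. *L'Enseignement Mathématique* 40, 1994.
- R. Bruno and U. Vaccaro. NP-hardness and approximation algorithms for constrained entropy maximization. *IEEE Transactions on Information Theory* 72(2), 2026a.
- R. Bruno and U. Vaccaro. Constrained maximum entropy contiguous aggregations. arXiv:2608.25533, 2026b.
- F. Cicalese, L. Gargano, and U. Vaccaro. Bounds on the entropy of a function of a random variable and their applications. arXiv:1712.07906, 2017.
- T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein. *Introduction to Algorithms*, 3rd ed. MIT Press, 2009.
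- M. R. Ebrahimi, J. Chen, and A. Khisti. Minimum entropy coupling with bottleneck. *NeurIPS*, 2024.
- A. Fan, M. Lewis, and Y. Dauphin. Hierarchical neural story generation. *ACL*, 2018.
- V. Gandikota, B. Ghazi, and E. Grigorescu. NP-hardness of Reed–Solomon decoding, and the Prouhet–Tarry–Escott problem. arXiv:1611.03069, 2016.
- M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
- A. Gholami Davoodi, N. Rezazadeh, S. P. Mousavi Davoudi, and P. Pezeshkpour. Geometry-aware decoding with Wasserstein-regularized truncation and mass penalties for large language models. *ICML*, 2026. arXiv:2602.10346.
- A. Holtzman, J. Buys, L. Du, M. Forbes, and Y. Choi. The curious case of neural text degeneration. *ICLR*, 2020.
- O. H. Ibarra and C. E. Kim. Fast approximation algorithms for the knapsack and sum of subset problems. *Journal of the ACM* 22, 1975.
- M. Kovačević, I. Stanojević, and V. Šenk. On the hardness of entropy minimization and related problems. arXiv:1207.1238, 2012.
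- MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.
- I. Z. Ruzsa. Solving a linear equation in a set of integers I. *Acta Arithmetica* 65, 1993.
- R. E. Stearns and H. B. Hunt III. Power indices and easier hard problems. *Mathematical Systems Theory* 23, 1990.

## A Proofs of Theorems

### A.1 Proof of Theorem 1

Since $w(1)=2$ and $w'(1)=1$, there is an analytic function $f(y)=\sum_{s\ge0}f_sy^s$ near zero with $f(0)=1$ and
$$w(f(y))=2+y.$$
Put $u=1/(1-\log f)$ and $v=1/f$. Then $f'=u$, $u'=u^3v$ and $v'=-uv^2$, with $u(0)=v(0)=1$. All derivatives of $f$ at zero are therefore integers. Together with analyticity, this gives an absolute constant $B\ge1$ such that
$$f_1=1,\qquad f_2=\tfrac12,\qquad s!f_s\in\mathbb Z,\qquad |f_s|\le B^s.\tag{3}$$

Both reductions use the following lemma.

**Lemma 1 (Embedding).** *For each rational $\alpha\in(0,1)$ there is a positive integer $c$ with the following property. Let $\nu\ge2$ and $1\le K\le\nu$ be integers. Let $y_1,\dots,y_\nu,Y,M$ be reals and $\tau>0$ a rational, with*
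$$\max\Big\{\sum_i|y_i|,\ |Y|,\ |M-K|,\ \tau\Big\}\le\delta:=\nu^{-c}.$$
*For a $K$-element set $C\subseteq[\nu]$, define*
$$X(C)=\sum_{i\in C}y_i-Y,\qquad Z(C)=\sum_{i\in C}f(y_i)-M.$$
*There are positive rational weights $x$ and a rational $W\in[1,\nu^c]$ such that the following hold for $p\propto x$.*

*(a) If $X(C)+Z(C)^2\le\tau$, then some feasible $S$ has $x(S)\ge W+Z(C)-\tau$.*

*(b) If $H(S)\le\alpha H(p)+\tau\delta$ and $x(S)\ge W-\delta$, then some $C$ satisfies $X(C)+\delta Z(C)^2\le3\tau$ and $Z(C)\ge x(S)-W-\tau$.*

*Given the inputs to $O(\log(\nu/\tau))$ bits, $x$ and $W$ can be computed in time polynomial in $\nu$ and $\log(1/\tau)$.*

*Proof.* Let $T=T_0\nu$ for a large integer $T_0=T_0(\alpha)$, and let $P=12(2T)^{\lceil1/\alpha\rceil}$. Choose $c$ so that, for all $\nu\ge2$, we have $\delta\le1/(100P)$ and $|f(y)-1-y|\le y^2$ on $[-\delta,\delta]$. We work with real weights first and round at the end.

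**Step 1: the tokens.** Use $\nu$ *core* tokens of weights $f(y_i)$, $T$ *anchors* of weight $A$, and $P$ *fillers* of weight $z\in[1/P,1/3]$. Define $A\in[e,4]$ by
$$TA(\log A-1)=2K+Y-M+2\tau.$$
A unique solution exists because the right side lies in $[0,T]$. Set $W=TA+M$ and $h_0=\log W-1$. Then $eT\le W\le5T$, so $\log T\le h_0\le\log(2T)$.

Define $F$ by (2) with budget $h_0$. The choice of $A$ gives $Tw(A)=W-2K-Y-2\tau$. If $S$ consists of all anchors and a core set $C$ of any size, it follows that
$$F(S)=2(|C|-K)+\sum_{C}y_i-Y-2\tau+D(x(S)),\qquad x(S)-W=\sum_Cf(y_i)-M.\tag{4}$$
When $|C|=K$, we have $|Z(C)|\le3\delta$. Since $D''(a)=1/a$, Taylor's theorem gives
$$\delta Z(C)^2\le D(W+Z(C))\le Z(C)^2.\tag{5}$$
Under the hypothesis of (a), this set has $F(S)\le-\tau$ and weight $W+Z(C)$.

**Step 2: the form of a heavy set.** Suppose $F(S)\le\tau$ and $x(S)\ge W-2\delta$. By (2) and $D\ge0$,
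$$W-\sum_{i\in S}x_i\log x_i\le F(S)-2(x(S)-W)\le5\delta.$$
Let $C$ be the core part of $S$. With all anchors and no fillers, the left side would equal
$$\sum_C\big(y_i-2(f(y_i)-1)\big)+2(M-K)-Y-2\tau\ge-7\delta.$$
Each omitted anchor adds $A\log A>1$ to this quantity, and each filler adds $z\log(1/z)\ge1/P$. As $12\delta<1/P$, the set $S$ has all anchors and no fillers.

Now (4) applies. The bound on $F(S)$ gives $|C|\le K$, and the bound on $x(S)$ gives $|C|\ge K$. By (5), $X(C)+\delta Z(C)^2\le3\tau$. Also $Z(C)=x(S)-W$.

**Step 3: the budget.** At $z=1/3$, every probability is at most $12/P$, so $H(p)\ge\log(P/12)\ge h_0/\alpha$. At $z=1/P$, the total weight lies in $[T,6T]$. For large $T_0$ this gives
$$H(p)\le\log(6T)+\frac{1+\log P}{T}\le\log T+3\le h_0/\alpha.$$
Hence some $z\in[1/P,1/3]$ has $\alpha H(p)=h_0$.

**Step 4: rounding.** There are polynomially many weights in $\nu$. They lie in $[1/P,4]$ and total at most $P$. On this range, all the quantities above are Lipschitz in the weights, with constants polynomial in $\nu$. Find $A$ and $z$ by bisection, and round the weights and $W$ to $O(\log(\nu/\tau))$ bits. For every $S$, we can ensure that $x(S)-W$ changes by at most $\tau$, and that $F(S)$ changes by at most $\tau/2$ when it is recomputed with budget $\alpha H(p)$.

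Part (a) now follows from Step 1. In (b), the entropy tolerance contributes at most $\tau/2$ to $F(S)$, so Step 2 applies to the unrounded weights. ∎

*Proof of Theorem 1.* It is NP-complete to decide whether exactly $K$ of the positive integers $a_1,\dots,a_\nu$ sum to a positive integer $t$ (Garey and Johnson, 1979). Put $U=t+\sum a_i$ and $\theta=1/(100\nu^cU^2)$. Apply Lemma 1 with
$$y_i=\theta a_i,\qquad Y=\theta t,\qquad M=K+\theta t,\qquad\tau=\theta/10.$$
For $j=\sum_Ca_i-t$, we have $X(C)=\theta j$ and $|Z(C)-\theta j|\le\theta/100$.

If some $C$ has $j=0$, part (a) gives a feasible set of weight at least $W-\theta/4$. Conversely, such a set yields, by (b), a set $C$ with $X(C)\le0.3\,\theta$ and $Z(C)\ge-0.35\,\theta$. Since $j$ is an integer, $j=0$. ∎

### A.2 Proof of Theorem 2

#### A.2.1 Source problem and parameters

The standard reduction turns a 3-SAT formula with $m_0$ clauses into a Subset Sum instance with $O(m_0)$ numbers of $O(m_0)$ bits (Cormen et al., 2009, §34.5.5). Fix a rational $\zeta\in(1,2]$. For a prime $Q$, put
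$$R=\lceil Q^\zeta\rceil,\qquad r=QR,\qquad K=Qr,\qquad m=rK.$$
By Bertrand's postulate and padding with zeros, we may choose $Q$ with $m=O(m_0)$ so that the instance has exactly $m$ nonnegative numbers and a target $t$, all below $2^m$.

Throughout, $Q$ is sufficiently large in terms of $\alpha$. Define
$$G=8K,\quad N=4(QG)^K,\quad \theta=N^{-30R},\quad\Lambda=N^{3Q},\quad\eta=4^{-m}\theta^Q,\quad\tau=\theta\eta^2.$$
In particular, $\Lambda\theta\le N^{-27R}$.

Split the numbers into $r$ *blocks* of size $K$. For block $i\in\{0,\dots,r-1\}$ and a string $b\in\{0,1\}^K$, let $\sigma_i(b)$ be the sum selected by $b$. Let $v(b)<Q^K$ be the integer whose base-$Q$ digits are $b$. The target and all subset sums are at most $4^m=\theta^Q/\eta$.

The core tokens are the triples $(i,j,b)$ with $0\le j<Q$. Tokens with the same $(i,j)$ form a *cluster*. There are $K$ clusters and $\nu=K2^K$ core tokens. For large $Q$, each of $\nu^c$, $Q!$, $16Q$ and $2B$ is at most $N$. Give the tokens integer labels by setting
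$$\gamma_j=G^{j+1}+j,\qquad g_{ij}=Q^KG^{Qi}\gamma_j,\qquad a_{ijb}=g_{ij}+v(b)\le3N/4.$$
In lexicographic order, each $g_{ij}$ is at least $4K$ times the previous one, and $g_{00}=8KQ^K$.

The reduction imposes three tests at decreasing scales. The first forces one token from each cluster. The second forces the $Q$ tokens of each block to carry the same string. The third checks the subset sum.

#### A.2.2 Structural lemmas

**Lemma 2 (Equality test).** *There are integers $\kappa_0,\dots,\kappa_{Q-1}$ with $\sum_j|\kappa_j|\le N$ such that:*

*(i) $\sum_j\kappa_jv(b_j)=0$ if and only if the strings $b_0,\dots,b_{Q-1}$ are equal.*

*(ii) For each block $i$ and each $0<\rho\le N^{-6}$, there are reals $\xi_j$ with $|\xi_j-\rho\kappa_j|\le\rho N^{-3}$ and*
$$\sum_j(g_{ij}+\xi_j)^s=\sum_jg_{ij}^s\qquad(0\le s<Q).$$

*Proof.* Let $\Phi(z)=\prod_j(z-\gamma_j)$ and $\Pi=\prod_{j<l}(\gamma_l-\gamma_j)$. Set $\kappa_j=\Pi/\Phi'(\gamma_j)$. These are integers, and $\sum|\kappa_j|\le Q\Pi\le G^{Q^3}\le N$. Comparing coefficients of $z^{Q-1}$ in the Lagrange interpolation of the constant $1$ gives $\sum\kappa_j=0$.

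(i) Since $\gamma_j\equiv j\pmod Q$, we have $\Pi\not\equiv0$ and $\Phi'(\gamma_j)\equiv(Q-1)!\not\equiv0$. Thus all $\kappa_j$ have the same nonzero residue $\kappa$ modulo $Q$.

Equal strings give sum zero. Otherwise, let $d$ be the lowest digit position at which the strings disagree. The lower digits cancel. After division by $Q^d$, the sum is congruent to $\kappa$ times the number of ones in position $d$. This number lies between $1$ and $Q-1$, so the sum is nonzero.

(ii) Put $\rho'=\rho/(Q^KG^{Qi})$. The equation $\Phi(\gamma_j+\rho'u)=\rho'\Pi$ is equivalent to
$$u\prod_{l\ne j}\Big(1+\frac{\rho'u}{\gamma_j-\gamma_l}\Big)=\kappa_j.$$
For $|u|\le2N$, the left side differs from $u$ by at most $8QN^2\rho'\le N^{-3}/2$, and its derivative is at least $1/2$. Hence there is a solution $u_j$ within $N^{-3}$ of $\kappa_j$.

The numbers $\gamma_j+\rho'u_j$ are distinct, so they are all the roots of $\Phi-\rho'\Pi$. This polynomial differs from $\Phi$ only in its constant term. By Newton's identities, the two sets of roots have equal power sums below degree $Q$. Multiply by $Q^KG^{Qi}$ and take $\xi_j=\rho u_j$. ∎

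Each block now receives its own scale. Write $i=4R(s_i-2)+(l_i-1)$ with $1\le l_i\le4R$, so that $2\le s_i\le Q/4+2$. Set
$$\lambda_i=\theta^{s_i}N^{-6l_i},\qquad \rho_i=\lambda_i/\theta^2\le N^{-6}.$$
Then
$$\lambda_{i+1}\le N^{-6}\lambda_i,\qquad \theta^{Q/4+3}\le\theta^{s_i}N^{-24R}\le\lambda_i\le\theta^{s_i}N^{-6}.\tag{6}$$
Let $\xi_{ij}$ be given by Lemma 2(ii) with $\rho=\rho_i$. Thus $\sum_j\xi_{ij}=0$ and $\sum_j|\xi_{ij}|\le2N\rho_i$. Define
$$y^\circ_{ijb}=\theta(a_{ijb}+\xi_{ij}).$$

**Lemma 3 (Cost of disagreement).** *For strings $b_0,\dots,b_{Q-1}$, put*
$$E_i=\sum_j\big(f(y^\circ_{ijb_j})-f(\theta a_{ijb_j})\big).$$
*If the strings are equal, then $|E_i|\le(N^2\theta)^Q$. Otherwise, $\lambda_i/2\le|E_i|\le2N^2\lambda_i$.*

*Proof.* Expand $f$. By (3) and the mean value theorem, the term of order $s\ge1$ satisfies
$$\Big|f_s\theta^s\sum_j\big((a_{ijb_j}+\xi_{ij})^s-a_{ijb_j}^s\big)\Big|\le B^s\theta^s\,sN^{s-1}\,2N\rho_i\le\rho_i(N^2\theta)^s.$$
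If the strings are equal, all terms of order below $Q$ vanish, by Lemma 2(ii) and the binomial theorem. The rest total at most $2\rho_i(N^2\theta)^Q$ in absolute value.

Otherwise, the first-order term still vanishes, and the second-order term equals $\theta^2\sum_j\xi_{ij}v(b_j)$. This is within $QN^{-2}\lambda_i\le\lambda_i/4$ of $\lambda_i\sum_j\kappa_jv(b_j)$. The last sum is a nonzero integer of absolute value at most $N^2$. Higher orders contribute at most $2\rho_i(N^2\theta)^3\le\lambda_i/4$. ∎

#### A.2.3 Reduction to ECMM

Let $\bar f$ be the Taylor polynomial of $f$ of degree $Q-1$. For each $i$ and $b$, Lemma 3 and (3) give
$$\Big|\sum_j\bar f(\theta a_{ijb})+\eta\sigma_i(b)-\sum_jf(y^\circ_{ijb})\Big|\le(2Q+1)(N^2\theta)^Q+\theta^Q\le\Lambda\theta^Q.$$
We remove this discrepancy by moving two tokens in opposite directions. We have $y^\circ_{i1b}-y^\circ_{i0b}\ge4\theta$, and $f''\ge1/2$ near zero. Therefore
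$$\omega\longmapsto f(y^\circ_{i1b}+\omega)+f(y^\circ_{i0b}-\omega)$$
has derivative at least $\theta$ on $[-\theta,\theta]$. Some $\omega_{ib}$ with $|\omega_{ib}|\le\Lambda\theta^{Q-1}\le\theta^{Q-2}/K$ thus cancels the discrepancy.

Set $y_{i1b}=y^\circ_{i1b}+\omega_{ib}$ and $y_{i0b}=y^\circ_{i0b}-\omega_{ib}$. For $j\ge2$, set $y_{ijb}=y^\circ_{ijb}$. Then
$$\sum_jy_{ijb}=\theta\sum_ja_{ijb},\qquad \sum_jf(y_{ijb})=\sum_j\bar f(\theta a_{ijb})+\eta\sigma_i(b).\tag{7}$$

The power sums of the labels in a solution are unknown, so we try all values. A *guess* is an integer vector $(\mu_1,\dots,\mu_{Q-1})$ with
$$0\le\mu_s\le N^{s+1},\qquad 0\le\mu_1-\sum_{i,j}g_{ij}<KQ^K.$$
There are at most $N^{Q^2}$ guesses. For each one, apply Lemma 1 to the numbers $y_{ijb}$, with the above $K$ and $\tau$, and with
$$Y=\theta\mu_1,\qquad M=K+\sum_{s=1}^{Q-1}f_s\theta^s\mu_s+\eta t.$$
The hypothesis of the lemma holds because $\sum|y_{ijb}|$, $|Y|$, $|M-K|$ and $\tau$ are at most $3N^3\theta\le1/N\le\nu^{-c}$.

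The numbers $\xi_{ij}$ and $\omega_{ib}$ can be computed to the required precision by bisection, using the derivative bounds above. Each instance is therefore built in time $\mathrm{poly}(\nu,\log(1/\tau))=2^{O(K)}$.

For a $K$-element core set $C$, measure its deviation from the guess by
$$J(C)=\sum_{s=1}^{Q-1}d_s\theta^s,\qquad d_s=f_s\Big(\sum_{(i,j,b)\in C}a_{ijb}^s-\mu_s\Big).$$
The next lemma shows that $|J(C)|$ avoids the scales $\lambda_i$, so it cannot cancel a disagreement.

**Lemma 4 (Gaps).** *For each $1\le s<Q$, either $|J(C)|\ge\theta^s/(2N)$ or $|J(C)|\le\Lambda\theta^{s+1}$. Moreover, $J(C)\ne0$ implies $|J(C)|\ge\theta^{Q-1}/(2N)$.*

*Proof.* By (3) and $Q!\le N$, each nonzero $d_s$ satisfies $1/N\le|d_s|\le N^{2s+1}$. The terms of order above $s$ thus total at most $2N^{2s+3}\theta^{s+1}\le\Lambda\theta^{s+1}$ in absolute value. This gives the second alternative if $d_1=\dots=d_s=0$.

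If the first nonzero coefficient has index $s'\le s$, then $|J(C)|\ge\theta^{s'}(1/N-\Lambda\theta)\ge\theta^s/(2N)$. Taking $s=Q-1$ proves the last claim. ∎

#### A.2.4 Equivalence

**Lemma 5.** *If the Subset Sum instance is solvable, then some guess and some $C$ have $X(C)=Z(C)=0$. Conversely, the instance is solvable if some guess and some $C$ satisfy*
$$X(C)+Z(C)^2/N\le3\tau,\qquad Z(C)\ge-\theta/2.\tag{8}$$

*Proof.* Suppose strings $b^0,\dots,b^{r-1}$ satisfy $\sum_i\sigma_i(b^i)=t$. Let $C$ consist of all tokens $(i,j,b^i)$, and let $\mu_s$ be the power sums of its labels. This is a valid guess, and (7) gives $X(C)=Z(C)=0$.

For the converse, assume (8). We drop the argument $C$.

**Step 1: one token per cluster.** Let $\iota=\sum_Ca_{ijb}-\mu_1$, an integer. The bounds on $\xi$ and $\omega$, together with (3), give
$$|X-\theta\iota|\le2KN^{-5}\theta+\theta^{Q-2}\le\theta/10,$$
$$|Z-X|\le K(2N\theta)^2+2N^5\theta^2+\theta^Q\le\theta/10.$$
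Since $X\le3\tau<\theta/2$ and $Z\ge-\theta/2$, we obtain $\iota=0$.

Let $n_{ij}$ count the tokens of $C$ in cluster $(i,j)$. Then
$$\Big|\sum_{i,j}(n_{ij}-1)g_{ij}\Big|=\Big|\mu_1-\sum_{i,j}g_{ij}-\sum_Cv(b)\Big|<KQ^K.$$
Suppose $(i,j)$ is the last cluster with $n_{ij}\ne1$. The numbers $|n_{i'j'}-1|$ total at most $2K$, and every earlier $g_{i'j'}$ is at most $g_{ij}/(4K)$. The left side is then at least $g_{ij}/2\ge4KQ^K$, a contradiction.

So $C$ has one token in each cluster. The $\xi_{ij}$ now cancel in $X$, which gives $|X|\le\theta^{Q-2}$.

**Step 2: one string per block.** Define each $E_i$ from the strings chosen by $C$. Then
$$\Big|Z-J-\sum_iE_i\Big|\le2\theta^{Q-2}+2K(N^2\theta)^Q+\theta^Q\le3\theta^{Q-2}.$$
The three errors come from the shifts $\omega$, from $f-\bar f$, and from $\eta t$.

Suppose $i$ is the first block whose strings are not all equal. By Lemma 3, blocks with equal strings contribute at most $r(N^2\theta)^Q\le\theta^{Q-2}$ in absolute value. By Lemma 3 and (6), later blocks with unequal strings contribute at most $4N^{-4}\lambda_i$. Also $4\theta^{Q-2}\le\theta\lambda_i$ for large $Q$. Hence $E:=Z-J$ satisfies
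$$\lambda_i/3\le|E|\le3N^2\lambda_i.$$
Apply Lemma 4 with $s=s_i$. By (6), either
$$|J|\ge\theta^{s_i}/(2N)\ge2|E|\qquad\text{or}\qquad|J|\le\theta^{s_i}N^{-27R}\le|E|/2.$$
In both cases, $|Z|\ge|E|/2\ge\theta^{Q/4+3}/6$. It follows that
$$X+Z^2/N\ge\theta^{Q/2+7}-\theta^{Q-2}>3\tau,$$
contradicting (8). Thus each block $i$ carries a single string $b^i$.

**Step 3: the subset sum.** By (7) and $\iota=0$,
$$X=0,\qquad Z=J+\eta\Big(\sum_i\sigma_i(b^i)-t\Big).$$
Condition (8) gives $Z^2\le3N\theta\eta^2<\eta^2$. Therefore $|J|<\eta+\theta^Q<\theta^{Q-1}/(2N)$, and Lemma 4 forces $J=0$. The integer $\sum_i\sigma_i(b^i)-t$ now has absolute value below one, so it is zero. ∎

#### A.2.5 Complexity consequence

Suppose the algorithm described in Theorem 2 exists, even with the stated tolerance. Run it with $\varepsilon=\theta^2$ on the instance for every guess. Accept if some output has weight at least $W-\theta/4$, where $W$ is the value for that instance.

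If the Subset Sum instance is solvable, Lemmas 5 and 1(a) give an instance with optimal weight at least $W-\tau$. Since $W\le N$, the output has weight at least $W-\tau-\varepsilon N\ge W-\theta/4$.

Conversely, suppose we accept. We have $\theta^{-Q}\ge2^{30m}$, and hence
$$\varepsilon^{\log(1/\varepsilon)}=\theta^{4\log(1/\theta)}\le\theta^{3Q+2}\le\tau/N\le\tau\nu^{-c}.$$
So Lemma 1(b) applies to the accepted set and yields (8). By Lemma 5, the Subset Sum instance is solvable.

Finally, $\log N=O(K\log Q)$ and $\log(1/\varepsilon)=O(RK\log Q)$. The logarithm of the total running time is
$$O\big(Q^2K\log Q+(RK\log Q)^\beta\big)=O\big(Q^{4+\zeta}\log Q+(Q^{2+2\zeta}\log Q)^\beta\big),$$
whereas $m=\Theta(Q^{3+2\zeta})$. For $\zeta>1$ we have $4+\zeta<3+2\zeta$. As $\beta<5/4$, we can take $\zeta$ close enough to $1$ that $\beta(2+2\zeta)<3+2\zeta$. The running time is then $2^{O(m_0^{1-\delta'})}$ for some $\delta'>0$, contradicting Assumption 1.

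For an FPTAS, the choice $\beta=1$, $\zeta=2$ gives time $2^{O(m_0^{6/7}\log m_0)}$. ∎

### A.3 Proof of Theorem 3

**Lemma 6 (Prefix comparison).** *If $\Gamma_S\ge\Gamma_j$, then $H(S)\ge H([j])$.*

*Proof.* For $i<j$, the $i$ largest renormalized probabilities of $S$ total at most $\Gamma_i/\Gamma_S\le\Gamma_i/\Gamma_j$. For $i\ge j$, they total at most one. Thus the renormalized distribution on $[j]$ majorizes the one on $S$, after padding with zeros. The claim follows from the Schur concavity of entropy. ∎

Since $[k+1]$ is infeasible, Lemma 6 gives $\Gamma^*<\Gamma_{k+1}\le(1+1/k)\Gamma_k$. An optimal set must therefore omit one of the first $k+1$ tokens, so $p_{k+1}\le1-\Gamma^*$. Hence
$$1-\Gamma_k=(1-\Gamma_{k+1})+p_{k+1}\le2(1-\Gamma^*).$$

For tightness, take $k+1$ tokens of weight $1$, one token of weight $1-\delta$, and $P$ tokens of weight $z\in[0,1/2]$. Let $S$ consist of $k$ unit tokens and the token of weight $1-\delta$. If $(k+2)^\alpha<k+1$, then for small $\delta>0$,
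$$\max\{\log k,\ \alpha\log(k+2)\}<H(S)<\log(k+1).$$
At $z=0$ we have $\alpha H(p)<H(S)$. At $z=1/2$ and for large $P$, we have $\alpha H(p)>\log(k+1)$. By continuity, some $z>0$ places the budget strictly between $H(S)$ and $\log(k+1)$.

Top-H then keeps exactly $k$ tokens, while $S$ is feasible. The ratio is at most $k/(k+1-\delta)$, which tends to $k/(k+1)$. ∎

### A.4 Proof of Theorem 4

**Lemma 7 (Moving tokens to the ends).** *For every feasible $S$ with $\Gamma_S>\Delta$, there is a feasible two-ended set $S'$ with $\Gamma_{S'}\ge\Gamma_S-\Delta$.*

*Proof.* List the probabilities of $S$ as $x_1\le\dots\le x_t$, and put $c_i=\log(\Gamma_S/x_i)-h$. The sequence $c_i$ is nonincreasing, and feasibility says that $\sum c_ix_i\le0$. Call position $i$ *low* if $c_i>0$. The low positions form an initial segment $1,\dots,t'$.

Temporarily append $n$ tokens of probability zero to $V_0$. We will replace each $x_i$ by the probability $x'_i$ of a token in the same bin.

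**Step 1: one bin.** Suppose $S$ has $a$ tokens in a bin, of which $a^+$ are not low. For $a^+\le u\le a$, consider replacing them by the first $u$ and the last $a-u$ tokens of the bin, matched in sorted order. The $u$ largest selected probabilities weakly increase, and the others weakly decrease. In particular, $x_i'\ge x_i$ at every position that is not low.

Let $d(u)$ be the sum of $x_i-x'_i$ over the low positions in this bin. Then $d(a^+)\ge0\ge d(a)$. Increasing $u$ by one changes a single position, so $0\le d(u)-d(u+1)\le\Delta$.

**Step 2: all bins.** Process the bins in increasing order of $\ell$. Let $\rho$ be the sum of the values $d(u)$ chosen so far, initially zero. In each bin, choose the largest $u$ with $\rho+d(u)\ge0$. This keeps $\rho$ in $[0,\Delta]$: if $u=a$, then $\rho$ does not increase, and otherwise maximality gives $\rho+d(u)<\Delta$.

For $j\le t'$, put $\rho_j=\sum_{i\le j}(x_i-x'_i)$. Within each bin, these partial sums first rise and then fall, and they start and end at nonnegative values. Hence every $\rho_j\ge0$, and $\rho_{t'}\le\Delta$.

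Remove the zero-probability tokens. The resulting set $S'$ is two-ended and has mass at least $\Gamma_S-\Delta>0$.

**Step 3: feasibility.** If $t'\ge1$, summation by parts gives
$$\sum_{i\le t'}c_i(x_i-x_i')=\sum_{j<t'}(c_j-c_{j+1})\rho_j+c_{t'}\rho_{t'}\ge0.$$
For $i>t'$, both $c_i$ and $x_i-x'_i$ are nonpositive. Thus $\sum c_ix'_i\le\sum c_ix_i\le0$. By Gibbs' inequality,
$$\Gamma_{S'}H(S')\le\sum_ix'_i\log\frac{\Gamma_S}{x_i}=\sum_ic_ix'_i+h\Gamma_{S'}\le h\Gamma_{S'}.\qquad∎$$

*Proof of Theorem 4.* Apply Lemma 7 to an optimal set, with $\Delta=\varepsilon\Gamma_k<\Gamma^*$. By Theorem 3, the counts of the resulting set satisfy
$$\sum_\ell\ell(u_\ell+u'_\ell)\le\Gamma^*/\Delta<2/\varepsilon.$$
The algorithm therefore tries these counts.

Increasing $u_0$ adds a token no more probable than any already selected. This cannot decrease entropy, by Lemma 6 applied to the enlarged pool, or by Theorem 3 of Baghaei Potraghloo et al. (2025). The binary search is thus valid, and it finds a feasible set of mass at least $\Gamma^*-\Delta$.

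The sequences $(u_\ell)_{\ell\ge1}$ and $(u'_\ell)_{\ell\ge1}$ describe two partitions of integers at most $2/\varepsilon$. An integer $a$ has at most $\exp(\pi\sqrt{2a/3})$ partitions (Apostol, 1976, Chapter 14). There are therefore $2^{O(1/\sqrt\varepsilon)}$ choices.

With prefix sums of $p_i$ and $p_i\log p_i$, each choice costs $O(1/\varepsilon+\log n)$ operations. The total is $O(n\log n)+2^{O(1/\sqrt\varepsilon)}\log n$. The inequality $ab\le a^2+b^2$ gives the stated bound. ∎

**Finite precision.** With the approximate test of Section 6, top-H returns an accepted prefix $[k]$. If $\Gamma_k\ge\Gamma^*$, this recorded set already suffices. Otherwise $[k+1]$ was rejected and is infeasible, so Lemma 6 gives $\Gamma_k<\Gamma^*<2\Gamma_k$. The test never rejects a feasible set, so each binary search ends at an accepted value no smaller than the largest feasible $u_0$, when one exists. The proof above then applies unchanged.

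### A.5 Proofs of Corollary 1 and Proposition 1

*Proof of Corollary 1.* By (1), $\mathrm{JSD}(1)=0$ and $\mathrm{JSD}\le\log2$. Also,
$$\frac{\log2}{2}\le-\mathrm{JSD}'(\Gamma)=\frac12\log\Big(1+\frac1\Gamma\Big)\le\frac1{2\Gamma}.$$
Put $\Delta=\varepsilon\Gamma_k(1-\Gamma_k)/4$. By Theorem 3, a feasible set of mass at least $\max\{\Gamma_k,\Gamma^*-\Delta\}$ has excess divergence at most
$$\frac{\Delta}{2\Gamma_k}\le\frac{\varepsilon(1-\Gamma^*)}{4}\le\varepsilon\,\mathrm{JSD}(\Gamma^*).$$

If $\Gamma_k\le1/2$, Algorithm 1 with accuracy $\varepsilon/8$ finds such a set. If $\Gamma_k>1/2$, apply Lemma 7 to an optimal set. The resulting set omits mass at most $1-\Gamma_k+\Delta\le9\Delta/\varepsilon$. An omitted token from $V_\ell$ has mass above $\ell\Delta$, so omissions occur in only $O(1/\sqrt\varepsilon)$ bins. In each bin they form an interval of the sorted order. It suffices to try all $n^{O(1/\sqrt\varepsilon)}$ choices of intervals, along with $[k]$.

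Conversely, a $(1+\varepsilon)$-approximation for ECMD loses at most $2\varepsilon$ in mass, by the bounds above. Since $\Gamma^*\ge1/n$, it is a $(1-2n\varepsilon)$-approximation for ECMM. An FPTAS for ECMD would thus contradict Theorem 2. ∎

*Proof of Proposition 1.* Put $x_i=p_i/\Gamma_k$. An optimal set $S^*$ has $1\le x(S^*)<2$. Round each weight to $\hat x_i=\lfloor4nx_i/\varepsilon\rfloor$. For each attainable rounded total up to $8n/\varepsilon$, dynamic programming finds a set minimizing $\sum_{i\in S}(-x_i\log x_i-hx_i)$. This takes $O(n^2/\varepsilon)$ operations.

The stored set $S$ with the same rounded total as $S^*$ has $|x(S)-x(S^*)|\le\varepsilon/4$. The function $z\log z$ is $2$-Lipschitz on $[3/4,9/4]$. Therefore
$$x(S)(H(S)-h)\le x(S^*)(H(S^*)-h)+\varepsilon/2\le\varepsilon/2,$$
and $H(S)\le h+\varepsilon$. Return the heaviest stored set satisfying this bound. ∎

## B Limitations

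Theorem 2 rests on the Satisfiability Hypothesis, and we do not know whether $\mathrm P\ne\mathrm{NP}$ suffices. The optimal dependence on accuracy also remains open: our bounds are $\exp(\log^{\beta}(1/\varepsilon))$ for every $\beta<5/4$ and $\exp(O(1/\sqrt\varepsilon))$. Finally, the results concern the optimization problem. We have not measured the effect of two-ended pools on generated text.
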